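# On the Hardness of Choosing a Learning Rate Schedule for Early Stopped Least Squares Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** For least squares regression, the excess risk of early stopped gradient descent is known exactly for every learning rate schedule. Sonthalia, Lok, and Rebrova suggested using this formula to choose the schedule. We determine how far this can be taken. Their early stopping theory assumes a spherical prior on the signal and steps of size at most $1/\lambda_{\max}$. Under both assumptions, we show that a constant schedule is optimal at every horizon. If either one is dropped, finding the best schedule is NP-hard. For a fixed signal and a test covariance with condition number $\kappa$, it is NP-hard even to come within a factor $c\kappa$ of the best risk, where $c>0$ is an absolute constant. This remains true if polynomially more steps are allowed, and the factor is optimal up to the constant for noiseless data.

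## 1 Introduction

An early stopped model depends on every learning rate used to train it. For linear regression, Sonthalia, Lok, and Rebrova [1] describe this dependence exactly. They also show that the Bayes risk is bounded below by that of optimally tuned ridge regression. They leave open the use of their formula to select the schedule, which raises three questions: (a) *Is a non-constant schedule ever useful?* (b) *Can we compute how close a given number of steps can get to the lower bound?* (c) *Can we at least find an approximately optimal schedule?*

There are reasons for optimism. The dynamics are linear, and the risk is a convex quadratic function of the polynomial $\prod_i(1-\eta_i\lambda)$. Moreover, the schedule that minimizes the *training* error can be found by linear algebra.

We show that the *test* error behaves differently. The answers depend on two hypotheses of [1, Theorem 8]: the signal has a spherical prior, and the steps are *small*, meaning that $0\le\eta_i\le 1/\lambda_{\max}$. Specifically:

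1. **Constant schedules are optimal under both hypotheses.** The best schedule is then found by a one-dimensional search (Proposition 1).

2. **Hardness with slightly larger steps.** With the spherical prior and steps up to $(1+\epsilon_0)/\lambda_{\max}$, minimizing the Bayes risk at a given horizon is NP-hard. So is approximating the smallest distance to the lower bound within any polynomial factor. This holds for well-conditioned features and no covariate shift (Theorem 3).

3. **Hardness without the prior.** For a fixed signal and small steps, the best risk is NP-hard to approximate within any polynomial factor, even if the stopping time is unrestricted (Theorem 4).

4. **A tight approximation threshold.** For a fixed signal, features of rank $r$, and a test covariance with condition number $\kappa$, it is NP-hard to use $c_0r$ steps to come within a factor $c_0\kappa$ of the best $r^{\epsilon_0}$-step schedule (Theorem 5). Without noise, a factor $\kappa$ is achievable with no extra steps (Proposition 2).

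### 1.1 Related works

**Early stopping and ridge regression.** Ali et al. [2] show that optimally stopped gradient flow has Bayes risk at most $1.2147$ times that of optimal ridge regression. Wu et al. [3] obtain constant-factor comparisons without an isotropic prior. Hucker et al. [4] use the real zeros of the conjugate gradient polynomials to bound their risk. These works analyze given algorithms, whereas we study the optimization over schedules.

**Optimizing the schedule.** For the optimization error on a quadratic, optimal steps are reciprocals of zeros of orthogonal polynomials; see [5] for a modern account. Sambharya and Stellato [6] compute optimal two- and three-step schedules for quadratic problems in closed form. Long schedules are tuned by local search in [7, 8]. Unless P = NP, no efficient procedure of this kind has a general guarantee for the test error.

**Hardness of tuning.** Bolte et al. [9] prove hardness for general bilevel programs. Closest to our question, Sharma [10] proves hardness of tuning gradient descent using an expanding piecewise quadratic construction. We are not aware of an earlier hardness result for step sizes on a single least squares objective.

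**Root location in affine families.** Our closest technical precedent is the recent proof that static output feedback stabilization is NP-hard [11, 12, 13]. Löfberg [11] and Liu [12] combine low-degree test polynomials into one affine family and ask whether it contains a Hurwitz stable member. Our reductions share this architecture, with real zeros in place of stable ones. Two further difficulties arise here. In Theorem 3 we can choose only the spectrum and the noise level, so no affine family can be prescribed. In Theorems 4 and 5 we must exclude approximate solutions of much higher degree than the intended one.

### 1.2 Setup and preliminaries

Let $y=X\beta_*+\varepsilon$ with $X\in\mathbb R^{n\times p}$. Given $X$, the noise has mean zero and covariance $\tau^2I$. Starting from $\beta_0=0$, gradient descent computes
$$\beta_k=\beta_{k-1}-\frac{\eta_k}{n}X^T(X\beta_{k-1}-y).$$
A *schedule* is a finite list of real numbers $\eta_1,\dots,\eta_k$, so it includes the stopping time. Its *filter* is $\phi(\lambda)=\prod_{i=1}^k(1-\eta_i\lambda)$. The filters of schedules with at most $T$ steps are exactly the real-rooted polynomials of degree at most $T$ with $\phi(0)=1$.

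We work in an eigenbasis of $\hat\Sigma=X^TX/n$, which has eigenvalues $\lambda_j$ and rank $r$. Let $P$ be the test covariance in this basis, and let $\nu=\tau^2/n$. By [1, Corollary 1], the expected excess risk is
$$R(\phi)=\|\phi(\hat\Sigma)\beta_*\|_P^2+\nu\sum_{\lambda_j>0}P_{jj}\frac{(1-\phi(\lambda_j))^2}{\lambda_j}.\tag{1}$$
We call the two terms the bias and the variance. Under the spherical prior, $\beta_*$ has i.i.d. centered entries of variance $\sigma^2$. For $\nu>0$, let $\psi(\lambda)=\nu/(\nu+\sigma^2\lambda)$. Averaging (1) and completing the square gives the Bayes risk
$$R_B(\phi)=R_*+G(\phi),\qquad G(\phi)=\sum_{\lambda_j>0}P_{jj}\Big(\sigma^2+\frac{\nu}{\lambda_j}\Big)\big(\phi(\lambda_j)-\psi(\lambda_j)\big)^2.\tag{2}$$
Here $R_*=\sigma^2\sum_jP_{jj}\psi(\lambda_j)$ is the lower bound of [1, Theorem 8]. We call $G$ the *gap*.

An instance consists of the rational data $(\lambda_j)$, $P$, $\nu$, and either $\beta_*$ or $\sigma^2$. Horizons are written in unary. The schedule may depend on the entire instance, but not on the realized noise or, in (2), on the draw of $\beta_*$. The risk of a rational schedule can be evaluated in polynomial time. Hence, each reduction below shows that it is hard both to estimate the optimal value and to find a near-optimal schedule.

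## 2 Tractable cases

We begin with the setting in which [1] studies early stopping.

**Proposition 1 (Constant schedules are optimal).** *Let $\nu>0$, and let $\phi$ be the filter of at most $T$ small steps. There is $\bar\eta\in[0,1/\lambda_{\max}]$ such that $(1-\bar\eta\lambda)^T$ lies between $\phi(\lambda)$ and $\psi(\lambda)$ for all $\lambda\in[0,\lambda_{\max}]$. In particular, for every $P$, taking $T$ steps of size $\bar\eta$ gives Bayes risk at most $R_B(\phi)$.*

*Proof.* Pad the schedule with zero steps. On $[0,\lambda_{\max}]$, the function $\phi^{1/T}$ is a geometric mean of non-negative affine functions, so it is concave. The function $\psi^{1/T}$ is convex, and both equal $1$ at zero. Hence, on $(0,\lambda_{\max}]$,
$$a(\lambda)=\frac{1-\phi(\lambda)^{1/T}}{\lambda}\ \text{ is non-decreasing},\qquad b(\lambda)=\frac{1-\psi(\lambda)^{1/T}}{\lambda}\ \text{ is non-increasing}.$$
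It follows that $\min\{a(\lambda),b(\lambda)\}\le\max\{a(\lambda'),b(\lambda')\}$ for all $\lambda,\lambda'$. Thus, $\bar\eta=\sup_\lambda\min\{a(\lambda),b(\lambda)\}$ lies between $a$ and $b$ everywhere, and $0\le\bar\eta\le a(\lambda_{\max})\le1/\lambda_{\max}$. This gives the first claim, and (2) gives the second. ∎

It remains only to minimize a univariate polynomial of degree at most $2T$ on an interval, which takes polynomial time. Our second tractable case is classical in substance (see [5]).

**Proposition 2 (Noiseless data).** *Let $\nu=0$, and let $P$ have condition number $\kappa$. Solving one least squares problem and factoring one polynomial yields a $T$-step schedule whose risk is at most $\kappa$ times that of every $T$-step schedule.*

*Proof.* Minimize $\|f(\hat\Sigma)\beta_*\|_2^2$ over all real polynomials $f$ of degree at most $T$ with $f(0)=1$. Write the minimizer as $\prod_i(1-w_i\lambda)$ with $w_i\in\mathbb C$, and take $\eta_i=\operatorname{Re}w_i$. Since $|1-\eta_i\lambda|\le|1-w_i\lambda|$ for real $\lambda$, this filter is also a minimizer. Passing from $\|\cdot\|_2^2$ to $\|\cdot\|_P^2$ loses at most a factor $\kappa$. ∎

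## 3 How close can we get to the lower bound?

We now show that the tractability in Proposition 1 is lost once the cap on the steps is raised. We reduce from the NP-complete problem Partition [14]: given positive integers $a_1,\dots,a_m$, decide whether $\sum_l\pm a_l=0$ for some choice of signs.

**Theorem 3 (Hardness for the Bayes risk).** *Fix $\epsilon_0>0$, and fix either $P=I$ or $P=\hat\Sigma$. Given $a_1,\dots,a_m$ and an integer $\Gamma\ge1$ in binary, one can construct in polynomial time an instance with $\lambda_{\max}/\lambda_{\min}\le1+\epsilon_0$, a horizon $T$, and a number $G_0>0$ such that:*

- *if a partition exists, then some schedule of $T$ steps in $(0,(1+\epsilon_0)/\lambda_{\max}]$ has $R_B\le R_*+G_0$;*
- *otherwise, every schedule of at most $T$ real steps has $R_B>R_*+\Gamma G_0$.*

For intuition, suppose that the noise is low, so that $\psi$ is small but positive. To match $\psi$ at two nearly equal eigenvalues, a polynomial would like to have a pair of non-real zeros nearby. A filter must instead put both zeros to the left or both to the right, which encodes a sign. Two slightly more distant eigenvalues can be matched by placing two zeros between them, but only if the rest of the filter is large enough there. This encodes a linear inequality in the signs.

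### 3.1 Encoding a partition

Let $A=\sum_la_l$ and $\theta=1/(100m)$. Fix an integer $C\ge4$ with $(C+2)/(C-2)\le1+\epsilon_0$. For a small $\zeta>0$, define the *item sites* $u_l=C+l\zeta$, $1\le l\le m$, and the *test sites*
$$C-1,\qquad C+1,\qquad u_l^-=u_l-\zeta^2,\qquad u_l^+=u_l+\frac{\zeta^2}{a_l\prod_{l'\ne l}|l-l'|^3}.$$
There are $K=3m+2$ sites, which we denote by $U$. Put $q(u)=\prod_U(u-U)$ and
$$b_U=\frac{U^{K+1/2}}{|q'(U)|},\qquad b=\frac{2C^{K+1/2}}{\zeta^{3m+1}},\qquad c_l=\frac{2b_{u_l}}{b}.$$
For $U=u_l^\pm$, let $w_U=|U-u_l|$ and $t_U=a_l+4\theta$. For $U=C\pm1$, let $w_U=1$ and $t_U=1/4$. For each test site, define $L_U(\xi)=w_U\sum_l\xi_l/(U-u_l)$. Consider the following system in $\xi\in\mathbb R^m$ with margin $s$:
$$\mathcal S(s):\qquad |\xi_l|\ge c_l+s\ \text{ for all } l,\qquad L_U(\xi)+t_U\ge s\ \text{ for all test sites }U.$$

**Lemma 1.** *For a suitable rational $\zeta$ of order $1/(m^3A)$, the following hold. If a partition exists, then $\mathcal S(\theta)$ has a solution with $\|\xi\|_1\le2A$. If $\mathcal S(-\theta)$ has a solution, then a partition exists.*

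The proof is a direct calculation and appears in Appendix A.

### 3.2 Proof of Theorem 3

Fix $\zeta$ as in Lemma 1, and let $\ell$ be the bit length of $(a_1,\dots,a_m,\Gamma)$. We use a small parameter $h$. Throughout this proof, implied constants are independent of $h$ and at most $2^{\operatorname{poly}(\ell)}$. This is justified because the distances between sites and the numbers $b,b_U,w_U$ all lie between $2^{-\operatorname{poly}(\ell)}$ and $2^{\operatorname{poly}(\ell)}$, and each estimate involves polynomially many such factors. Therefore, $h=2^{-\operatorname{poly}(\ell)}$, for a large enough fixed polynomial, meets every smallness requirement below.

**The instance.** Set $\sigma^2=1$, $\nu=h^2$, and $T=p=2K$. At item sites, let $\delta_U=h^3$. At test sites, round a square root to obtain a rational $\delta_U>0$ with
$$\delta_U^2=h^2b_U^2\,(1+hb\,t_U/w_U)+O(h^4).\tag{3}$$
The eigenvalues are the $2K$ numbers $1/(U\pm\delta_U)$. Their reciprocals lie in $[C-2,C+2]$, so $\lambda_{\max}/\lambda_{\min}\le1+\epsilon_0$.

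**Coordinates for the gap.** After padding with zero steps, a schedule corresponds to the monic polynomial $\chi(u)=u^T\phi(1/u)=\prod_{i=1}^T(u-\eta_i)$. Let $\omega(u)=\prod_U((u-U)^2-\delta_U^2)$, and let $\omega_U$ be the same product without the factor for $U$. By partial fractions, every real monic polynomial of degree $T$ has a unique representation
$$\chi(u)=\omega(u)+\sum_U\big(\alpha_U(u-U)+\gamma_U\big)\,\omega_U(u).\tag{4}$$
Define $\alpha_U^\circ$ and $\gamma_U^\circ$ by $\gamma_U^\circ\pm\alpha_U^\circ\delta_U=Y_U(U\pm\delta_U)$, where
$$Y_U(u)=\frac{u^T\psi(1/u)}{\omega_U(u)}=\frac{h^2u^{2K+1}}{(1+h^2u)\,\omega_U(u)}.$$
We have $\omega_U(U)=q'(U)^2+O(h^2)$, and $Y_U',Y_U''=O(h^2)$ near $U$. Hence, $\gamma_U^\circ=h^2b_U^2+O(h^4)$ and $\alpha_U^\circ=O(h^2)$. At $u=U\pm\delta_U$,
$$\phi(1/u)-\psi(1/u)=u^{-T}\omega_U(u)\big[(\gamma_U-\gamma_U^\circ)\pm\delta_U(\alpha_U-\alpha_U^\circ)\big].$$
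By (2), there is an integer $B=2^{\operatorname{poly}(\ell)}$, independent of $h$, such that
$$B^{-1}E\le G(\phi)\le BE,\qquad E=\sum_U\big[(\gamma_U-\gamma_U^\circ)^2+\delta_U^2(\alpha_U-\alpha_U^\circ)^2\big].\tag{5}$$
Set $G_0=9Bb^2A^2h^8$, which is rational.

**When are the zeros real?** Call $\chi$ *admissible with parameter $\xi$* if $\xi=O(1)$ and
$$\gamma_U=h^2b_U^2+O(h^4)\text{ at all sites},\qquad\alpha_U=O(h^2)\text{ at test sites},\qquad\alpha_{u_l}=hb\,\xi_l.$$
We claim that, for admissible $\chi$,
$$\xi\text{ solves }\mathcal S(\theta)\ \Longrightarrow\ \chi\text{ is real-rooted}\ \Longrightarrow\ \xi\text{ solves }\mathcal S(-\theta).\tag{6}$$
Let $d$ be one third of the smallest distance between sites. For complex $|z|\le d$, equation (4) gives
$$F_U(z):=\frac{\chi(U+z)}{\omega_U(U+z)}=(z^2-\delta_U^2)H_U(z)+\alpha_Uz+\gamma_U,$$
where
$$H_U(z)=1+\sum_{U'\ne U}\frac{\alpha_{U'}(U+z-U')+\gamma_{U'}}{(U+z-U')^2-\delta_{U'}^2}=1+O(h).$$
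Thus, $F_U(z)=z^2+O(h)$. By Rouché's theorem, $\chi$ has exactly two zeros within distance $d$ of each site, and these are all of its zeros.

Since $F_U(\pm d)>0$, the two zeros near $U$ are real if and only if $F_U(z)\le0$ for some $z\in[-d,d]$. Any such $z$ satisfies $z^2/2\le O(h)|z|+O(h^2)$, so it suffices to consider $z=O(h)$. For such $z$, an item site gives
$$F_{u_l}(z)=\Big(z+\frac{hb\xi_l}{2}\Big)^2+\frac{h^2b^2}{4}(c_l^2-\xi_l^2)+O(h^3).$$
This is negative at $z=-hb\xi_l/2$ if $|\xi_l|\ge c_l+\theta$. It is always positive if $|\xi_l|<c_l-\theta$.

At a test site, $H_U(z)=1+hbL_U(\xi)/w_U+O(h^2)$ for $z=O(h)$. Using (3), we obtain
$$F_U(z)=\big[z^2H_U(z)+\alpha_Uz\big]-\frac{h^3b\,b_U^2}{w_U}\big(L_U(\xi)+t_U\big)+O(h^4).$$
The square bracket vanishes at $z=0$, and it is at least $z^2/2+\alpha_Uz\ge-\alpha_U^2/2=-O(h^4)$. Hence, $F_U(0)<0$ if $L_U(\xi)+t_U\ge\theta$, and $F_U$ is always positive if $L_U(\xi)+t_U<-\theta$. This proves (6).

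**Conclusion.** Suppose that a partition exists, and take $\xi$ from Lemma 1. In (4), choose $\gamma_U=\gamma_U^\circ$ at all sites, $\alpha_U=\alpha_U^\circ$ at test sites, and $\alpha_{u_l}=hb\xi_l$. By (6), the zeros of $\chi$ are real, so they form a schedule. They lie in $[C-2,C+2]$, so $0<\eta_i\le(1+\epsilon_0)/\lambda_{\max}$. Moreover, $E\le h^6(2hbA+O(h^2))^2\le9b^2A^2h^8$, which gives $G\le G_0$.

Conversely, suppose that some real schedule has $G\le\Gamma G_0$. Then $E=O(h^8)$ by (5). It follows that $\gamma_U-\gamma_U^\circ=O(h^4)$ at all sites, $\alpha_U-\alpha_U^\circ=O(h^3)$ at test sites, and $\alpha_U=O(h)$ at item sites. Thus, $\chi$ is admissible and real-rooted. By (6) and Lemma 1, a partition exists. ∎

**Remark 1 (Size of the gap).** In these instances, $\nu$ and $G_0/R_*$ are exponentially small. The theorem gives hardness of minimizing $R_B$ exactly and of approximating $R_B-R_*$. It does not give constant-factor hardness for $R_B$ itself. In the next section, the hardness applies to the entire risk.

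## 4 Can we find a good schedule for a fixed signal?

From now on, implied constants are absolute.

### 4.1 Encoding a formula

Consider a Boolean formula with $m$ clauses of three literals each. Give the $i$th variable a real value $s_i$, and its negation the value $-s_i$. To a clause whose literals have values $\ell_1,\ell_2,\ell_3$, associate the four quadratics
$$z^2-2\ell_1z+1,\qquad z^2-2\ell_2z+1,\qquad z^2-2\ell_3z+1,\qquad z^2-(\ell_1+\ell_2+\ell_3+1).$$
This gives $K=4m$ quadratics $g_1^s,\dots,g_K^s$, each affine in $s$. Call a quadratic a *valley* if it equals $(z-v)^2+w$ with $|v|\le1/2$ and $w\ge1/2$.

**Lemma 2.** *If $s$ is a satisfying $\pm1$ assignment, then the zeros of each $g_c^s$ lie in $[-2,2]$. For any real $s$, declare variable $i$ true when $s_i>0$. Then every falsified clause contributes a valley.*

*Proof.* A satisfying assignment produces only $(z\pm1)^2$, $z^2$, $z^2-2$, and $z^2-4$. In a falsified clause, all $\ell_i\le0$. If some $\ell_i\ge-1/2$, then $(z-\ell_i)^2+1-\ell_i^2$ is a valley. Otherwise, the fourth quadratic is one. ∎

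Next, we place these quadratics at separate locations. Let $0=x_0<x_1<\dots<x_K$ have consecutive differences at least $\Delta$. For $h>0$ and any polynomial $\phi$, write
$$q(\lambda)=\prod_{c=1}^K\Big(1-\frac{\lambda}{x_c}\Big),\qquad M_c=q'(x_c)^2,\qquad\phi^{[c]}(z)=\frac{\phi(x_c+hz)}{M_ch^2}.$$

**Lemma 3.** *Let $s$ be a satisfying assignment, and let $Kh/\Delta$ be sufficiently small. Then*
$$\phi_s(\lambda)=\prod_{c=1}^K\frac{g_c^s((\lambda-x_c)/h)}{g_c^s(-x_c/h)}$$
*is the filter of $2K$ positive steps, with two zeros within $2h$ of each $x_c$. Moreover, $|\phi_s^{[c]}(z)-g_c^s(z)|=O(Kh/\Delta)$ for all complex $|z|\le2$.*

The proof is in Appendix A. Both reductions below use a subspace $\mathcal L$ spanned by vectors $e(s)$ that are affine in $s$ and have a constant first coordinate $e_0\ne0$. Any element of $\mathcal L$ with first coordinate $te_0\neq0$ then equals $t\,e(s)$ for some real $s$. The orthogonal projection $\Pi$ onto $\mathcal L^\perp$ will be rational and computable in polynomial time.

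### 4.2 Small steps and arbitrary stopping times

**Theorem 4 (Hardness with small steps).** *Given a formula and an integer $\Gamma\ge1$ in binary, one can construct in polynomial time $(\lambda_j)$, $P$, $\beta_*$, and $R_0>0$ such that, for every $\nu\in[0,1]$:*

- *if the formula is satisfiable, then some schedule of $8m$ small steps has $R\le R_0$;*
- *otherwise, every schedule of small steps, of any length, has $R>\Gamma R_0$.*

With small steps, the filter has no zeros below $\lambda_{\max}$. The idea is to choose a test covariance that extrapolates the filter to the region where its zeros are.

*Proof.* Take $x_c=c+2$ for $c\ge1$ and $\Delta=1$, so that $q(1)=2/(K+2)$. Let $h$ be a sufficiently small rational constant times $1/(K^2\Gamma)$. The eigenvalues are $\lambda_j=j/N$ for $0\le j\le N$, where $N$ is the least integer with
$$e^{K(2K+9)}\,2^{-N}\le h^3\min_cM_c.\tag{7}$$
Since $M_c\ge(K+2)^{-2K}$, we have $N=O(K^2+\log\Gamma)$.

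For $f\in\mathbb R^{N+1}$, let $I_f$ be the polynomial of degree at most $N$ with $I_f(\lambda_j)=f_j$. Write $J(F)=(F(0),F'(0),F''(0))$. Define a rational linear map $W$ and vectors $e(s)$ by
$$Wf=\Big(f_0,\ \frac{f_N}{q(1)^2},\ \big(J(I_f^{[c]})\big)_{c\le K}\Big),\qquad e(s)=\Big(1,\ 1,\ \big(J(g_c^s)\big)_{c\le K}\Big).$$
Set $P=W^T\Pi W$ and $\rho=10^{-5}/\Gamma$. Choose a positive integer $B$ with $B^2\rho\ge N\operatorname{Tr}P$, and set $\beta_*=B(1,\dots,1)$ and $R_0=2B^2\rho$. For $f=(\phi(\lambda_j))_j$, the bias equals $B^2\operatorname{dist}(Wf,\mathcal L)^2$. With small steps we have $0\le f_j\le1$, so the variance is at most $B^2\rho$.

**Extrapolation.** Suppose that the steps are non-negative and $\sum_i\eta_i\le K$. Then $|\phi(u)|\le e^{K|u|}$ on $\mathbb C$. For $|\lambda|\le K+3$, Hermite's interpolation formula gives
$$|\phi(\lambda)-I_f(\lambda)|=\bigg|\frac1{2\pi i}\oint_{|u|=2K+9}\frac{\phi(u)}{u-\lambda}\prod_{j=0}^N\frac{\lambda-\lambda_j}{u-\lambda_j}\,du\bigg|\le e^{K(2K+9)}2^{-N},$$
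because each factor in the product has modulus at most $1/2$. By (7) and Cauchy's estimates on $|z|\le1$,
$$\|J(\phi^{[c]})-J(I_f^{[c]})\|_2\le3h.\tag{8}$$
This bound does not depend on the number of steps.

**Satisfiable formulas.** The filter $\phi_s$ has $2K$ steps in $(0,1/2]$, so (8) applies. Comparing factors gives $\phi_s(1)/q(1)^2=1+O(Kh)$. Together with Lemma 3 and Cauchy's estimates, this yields $\|Wf-e(s)\|_2^2=O(K^3h^2)\le\rho$. Hence, $R\le R_0$.

**Unsatisfiable formulas.** Suppose that a schedule of small steps has $R\le\Gamma R_0$. Then $\operatorname{dist}(Wf,\mathcal L)<1/100$. Since $f_0=1$, the projection of $Wf$ onto $\mathcal L$ is $t\,e(s)$ for some real $s$ and some $|t-1|<1/100$. The second coordinate gives
$$e^{-\sum_i\eta_i}\ge\phi(1)\ge q(1)^2/2=2/(K+2)^2.$$
As $K\ge4$, this implies $\sum_i\eta_i\le K$, and (8) applies.

By Lemma 2, some $g_c^s$ is a valley $(z-v)^2+w$. Let $F=\phi^{[c]}/t$. Each entry of $J(F)$ is within $1/20$ of the corresponding entry of $(v^2+w,-2v,2)$. Since $|v|\le1/2$ and $w\ge1/2$,
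$$F(0)F''(0)\ge1.95\,(v^2+0.45)>(2|v|+0.05)^2\ge F'(0)^2.$$
However, $F$ has only real zeros $z_i$, so it satisfies Laguerre's inequality $F'^2-FF''=F^2\sum_i(z-z_i)^{-2}\ge0$. This is a contradiction. ∎

### 4.3 Well-conditioned test covariances

The matrix $P$ in Theorem 4 is far from well-conditioned. We now bound its condition number and keep the signal strength polynomial. This requires a quantitative replacement for Laguerre's inequality, which is proved in Appendix A.

**Lemma 4 (Real-rooted polynomials cannot fit a valley).** *Let $\theta_0=2^{-24}$, let $N$ be a positive integer, and let $g$ be a valley. If a real-rooted real polynomial $F$ has at most $\theta_0N-1$ zeros in $[-2,2]$, then*
$$\sum_{-2N<k\le2N}\big(F(k/N)-g(k/N)\big)^2\ge\frac{\theta_0N}{100}.$$

**Theorem 5 (Approximation threshold).** *There is an absolute constant $c_0>0$ with the following property. Fix $\epsilon_0>0$, an integer $\kappa\ge1$, and a rational $\nu\in[0,1]$. Consider instances with $p=r+1$, $\lambda_{\max}\le1$, and $I\preceq P\preceq\kappa I$, in which $\|\beta_*\|_2$ and the reciprocals of the non-zero eigenvalues are at most polynomial in $r$ and $\kappa$. Given such an instance and $R_0>0$, if $c_0\kappa>1$ it is NP-hard to distinguish between the following cases:*

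- *some schedule of at most $r^{\epsilon_0}$ positive steps has $R\le R_0$;*
- *every schedule of at most $c_0r$ real steps has $R\ge c_0\kappa R_0$.*

*Proof.* By Håstad's theorem [15], it is NP-hard to distinguish satisfiable formulas with three literals per clause from those in which every assignment falsifies at least $m/10$ clauses. By repeating all clauses, we may assume that $m\ge2/\theta_0$.

**The instance.** The degree $K$ Chebyshev polynomial in the variable $1-2\lambda$ equals $1$ at $\lambda=0$, and its zeros are $\sin^2\frac{(2c-1)\pi}{4K}$. These zeros are at distance at least $1/(4K^2)$ from each other and from $0$ and $1$. At the $c$th zero, the derivative in $\lambda$ has modulus $2K/\sin\frac{(2c-1)\pi}{2K}\in[2K,2K^2]$.

Let $x_c$ be a rational number within $K^{-3}/1000$ of the $c$th zero. This rounding changes each factor of
$$|q'(x_c)|=\prod_{c'\ne c}|x_{c'}-x_c|\Big/\prod_{c'}x_{c'}$$
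by a relative amount of at most $1/(100K)$. Hence, $K^2\le M_c\le5K^4$, and we may take $\Delta=1/(5K^2)$. Let $h$ be a sufficiently small rational constant times $1/(\kappa K^3)$, so that the error in Lemma 3 is at most $1/\kappa$ and $10M_ch^2\le1$.

Let $N=m^{2a+1}$, where $a=\lceil1/\epsilon_0\rceil$. The eigenvalues are $0$ and the numbers $x_c+hk/N$ for $1\le c\le K$ and $-2N<k\le2N$. Then $r=16mN$ is a perfect square, and $2K=8m\le r^{\epsilon_0}$.

Put $B=\kappa K$. Let $\beta_*$ have the entry $B\sqrt r$ at the zero eigenvalue and the entry $B/(M_ch^2)$ at each $x_c+hk/N$. Define
$$f=\Big(\sqrt r,\ \big(\phi^{[c]}(k/N)\big)_{c,k}\Big),\qquad e(s)=\Big(\sqrt r,\ \big(g_c^s(k/N)\big)_{c,k}\Big),$$
so that $\phi(\hat\Sigma)\beta_*=Bf$. Set $P=I+(\kappa-1)\Pi$ and $R_0=150B^2r$. The bias is
$$B^2\big(\|f\|_2^2+(\kappa-1)\operatorname{dist}(f,\mathcal L)^2\big)\ \ge\ \kappa B^2\operatorname{dist}(f,\mathcal L)^2.\tag{9}$$

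**Satisfiable formulas.** Take $\phi=\phi_s$. Since $|g_c^s|\le9$ on $[-2,2]$, Lemma 3 gives $\|f\|_2^2\le101r$ and $\operatorname{dist}(f,\mathcal L)^2\le r/\kappa^2$. So the bias is at most $102B^2r$. At every non-zero eigenvalue, $|\phi_s(\lambda_j)|\le10M_ch^2\le1$ and $\lambda_j\ge1/(10K^2)$. So the variance is at most $40\kappa K^2r\le40B^2r$. Hence, $R\le R_0$.

**Far from satisfiable formulas.** Consider any schedule with at most $\theta_0r/640=\theta_0mN/40$ steps. Let $t\sqrt r$ be the first coordinate of the projection of $f$ onto $\mathcal L$. If $t<1/2$, then $\operatorname{dist}(f,\mathcal L)^2\ge r/4$.

Otherwise, the projection is $t\,e(s)$ for some real $s$. By Lemma 2, at least $m/10$ of the $g_c^s$ are valleys. The intervals $[x_c-2h,x_c+2h]$ are disjoint, so at most $m/20$ of them contain more than $\theta_0N/2$ zeros of $\phi$. Thus, Lemma 4 applies to $\phi^{[c]}/t$ and $g_c^s$ for at least $m/20$ indices $c$. It follows that
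$$\operatorname{dist}(f,\mathcal L)^2\ge t^2\cdot\frac m{20}\cdot\frac{\theta_0N}{100}\ge\frac{\theta_0r}{128000}.$$
In both cases, (9) proves the theorem with $c_0=\theta_0/(2\cdot10^7)$. ∎

**Remark 2 (Sharpness).** We have not optimized $c_0$, but both orders of growth are correct. For $\nu=0$, Proposition 2 achieves the factor $\kappa$. As for the horizon, let $F$ be any polynomial of degree at most $r$ with $F(0)=1$. The eigenvalues above are distinct, so $F(\lambda)+C\lambda\prod_{\lambda_j>0}(\lambda-\lambda_j)$ is real-rooted for large $C$. It agrees with $F$ on the spectrum. Thus, with $r+1$ real steps, minimizing (1) becomes an ordinary least squares problem.

**Remark 3 (Validation and adaptivity).** When $\nu=0$, the risk (1) is the error on a noiseless validation set with second moment matrix $P$. So Theorems 4 and 5 also apply to tuning a schedule on held-out data. In this case $y$ is deterministic, and the theorems cover scalar steps chosen adaptively from the iterates as well.

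## 5 Future work and conclusions

With a spherical prior and steps at most $1/\lambda_{\max}$, choosing a schedule reduces to choosing a single number. Removing either hypothesis makes the problem NP-hard, even though the risk is known exactly. The obstruction is that a schedule can only produce a polynomial with real zeros.

Our lower bounds are worst-case statements, and Theorems 4 and 5 use the covariate shift that the model of [1] permits. It is open whether near-optimal schedules can be found efficiently for Gaussian features without covariate shift. It is also open whether the Bayes risk admits a polynomial-time approximation scheme when large steps are allowed, which Theorem 3 does not exclude.

## A Deferred proofs

Implied constants in this appendix are absolute.

### A.1 Proof of Lemma 1

Let $D_l=\prod_{l'\ne l}|l-l'|^3$. In $|q'(u_l)|$, the sites $u_l^\pm$ contribute $\zeta^4/(a_lD_l)$. The other triples contribute $\zeta^{3m-3}D_l(1+O(m\zeta))$, and the sites $C\pm1$ contribute $1-l^2\zeta^2$. Also, $u_l^{K+1/2}=C^{K+1/2}(1+O(m^2\zeta))$. Hence, $c_l=a_l(1+O(m^2\zeta))$. Directly from the definition,
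$$L_{u_l^\pm}(\xi)=\pm\xi_l+O(\zeta\|\xi\|_1),\qquad L_{C\pm1}(\xi)=\pm\sum_l\xi_l+O(m\zeta\|\xi\|_1).$$
Let $\zeta$ be a sufficiently small constant times $1/(m^3A)$. Then $|c_l-a_l|\le\theta$, and both error terms above are at most $\theta\|\xi\|_1/(2A)$.

Suppose that $\sum_ls_la_l=0$ with $s_l=\pm1$. Put $\xi_l=s_l(a_l+2\theta)$. Then $\|\xi\|_1\le2A$ and $|\xi_l|\ge c_l+\theta$. At $u_l^\pm$, we have $L_U+t_U\ge-(a_l+2\theta)-\theta+(a_l+4\theta)=\theta$. At $C\pm1$, we have $L_U+t_U\ge1/4-2m\theta-\theta\ge\theta$.

Conversely, suppose that $\xi$ solves $\mathcal S(-\theta)$. The two tests at $u_l^\pm$ give
$$|\xi_l|\le a_l+5\theta+\theta\|\xi\|_1/(2A).$$
Summing over $l$ gives $\|\xi\|_1\le2A$, and therefore $a_l-2\theta\le|\xi_l|\le a_l+6\theta$. The tests at $C\pm1$ give $|\sum_l\xi_l|\le1/4+2\theta$. Hence, the integer $\sum_la_l\operatorname{sign}(\xi_l)$ has absolute value at most $1/4+2\theta+6m\theta<1$, so it is zero. ∎

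### A.2 Proof of Lemma 3

By Lemma 2, the $c$th factor of $\phi_s$ has real zeros $\rho_c,\rho_c'$ within $2h$ of $x_c$. These are positive, and $\phi_s(0)=1$. At $\lambda=x_c+hz$,
$$\phi_s(\lambda)=\frac{h^2g_c^s(z)}{\rho_c\rho_c'}\prod_{c'\ne c}\frac{(\rho_{c'}-\lambda)(\rho_{c'}'-\lambda)}{\rho_{c'}\rho_{c'}'},\qquad\text{while}\qquad M_c=\frac1{x_c^2}\prod_{c'\ne c}\frac{(x_{c'}-x_c)^2}{x_{c'}^2}.$$
For $|z|\le2$, the corresponding factors in these expressions have ratio $1+O(h/\Delta)$, and there are fewer than $4K$ of them. Thus, $\phi_s^{[c]}(z)=g_c^s(z)(1+O(Kh/\Delta))$. The claim follows since $|g_c^s(z)|\le9$. ∎

### A.3 Proof of Lemma 4

Write $g(z)=(z-v)^2+w$ and $\mathcal I=(v-1,v+1)\subset(-2,2)$. Call $z\in\mathcal I$ *good* if $|F(z)-g(z)|<1/10$. At good points, $w/2\le F\le4w$. It suffices to find $\theta_0N$ grid points $k/N$ in $\mathcal I$ that are not good.

We use two facts. First, the absolute value of a real-rooted polynomial is log-concave on every interval free of its zeros. Second, an open interval of length $L$ contains at least $LN-1$ grid points.

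Suppose that $F$ has no zero in $\mathcal I$. Good points with $|z-v|<1/4$ have $F<w+1/16+1/10$. Good points with $|z-v|>3/4$ have the larger value $F>w+9/16-1/10$. By log-concavity, one of the intervals $(v-1,v-\frac34)$, $(v-\frac14,v+\frac14)$, and $(v+\frac34,v+1)$ has no good point. It contains at least $N/4-1\ge\theta_0N$ grid points, since the hypothesis forces $\theta_0N\ge1$.

Otherwise, the zeros of $F$ cut $\mathcal I$ into at most $\theta_0N$ open intervals, each with a zero as an endpoint. Consider one of them, with length $L$ and a zero endpoint $z_0$. The function $H(z)=|F(z)/(z-z_0)|$ is log-concave on it. Suppose that it contains good points $z_1,z_2,z_3$ whose distances from $z_0$ lie in $(0,\theta_0L)$, $(L/4,L/2)$, and $(3L/4,L)$, respectively. Then $z_2=\alpha z_1+(1-\alpha)z_3$ with $\alpha\in[1/4,1]$, and
$$\frac{16w}{L}\ge H(z_2)\ge H(z_1)^\alpha H(z_3)^{1-\alpha}\ge\theta_0^{-\alpha}\,\frac{w}{2L}\ge\frac{32w}{L}.$$
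This is impossible, so the interval has an open subinterval of length $\theta_0L$ with no good point. The lengths $L$ sum to $2$. Hence, at least $2\theta_0N-\theta_0N=\theta_0N$ grid points are not good. ∎
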